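# Logarithmically Many Random Convolutional Features Approximate the Cross-Correlation Kernel on All Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiménez and Raj showed that $O(e^{2\gamma C}\varepsilon^{-2}\log L)$ random convolutional features approximate the cross-correlation kernel with parameter $\gamma$, to within $\varepsilon$, on $L$ fixed signals of energy at most $C$. Known guarantees for all signals of length $N$ need a number of features at least linear in $N$. We prove that $O(e^{2\gamma C}\varepsilon^{-2}\log(N+\gamma C))$ of the same features suffice for all signals of energy at most $C$ at once. We determine the expected uniform error for the normalized kernel up to absolute constants, and we show that no other feature map can do much better. The upper bound extends to every compact group of orthogonal transformations.

***Index Terms—*** Random Convolutional Features, Uniform Approximation, Invariant Kernels, Transportation Inequalities.

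## 1. INTRODUCTION

A classifier of time signals should often ignore the time at which a pattern occurs. A kernel machine can achieve this with the *cross-correlation kernel* [2],

$$\mathcal K(f,g)=\frac1N\sum_{j=1}^N\exp\big(\gamma\,(f\star g)_j\big),\qquad f,g\in\mathbb R^N, \tag{1}$$

where $\star$ is circular cross-correlation and $\gamma>0$. Building on random Fourier features [3], Jiménez and Raj [1] gave a random map into $\mathbb R^M$ whose inner products are unbiased estimates of (1). Their Theorem 2 concerns $L$ signals of energy at most $C$, fixed before the map is drawn. It gives error $\varepsilon$ on all pairs, with probability $1-\eta$, when

$$M\ge \frac{16\,e^{2\gamma C}}{\varepsilon^2}\log\frac L\eta . \tag{2}$$

This does not cover an unlimited stream of inputs, or inputs chosen with knowledge of the filters. For those one needs a guarantee that is *uniform* over all signals.

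Existing uniform guarantees are much more expensive than (2). For ordinary random Fourier features, the bounds of Rahimi and Recht [3] and of Sriperumbudur and Szabó [4] require $M$ at least linear in $N$. For group-averaged features, Mroueh, Voinea and Poggio [5] treat finite data sets. The closest result to ours is Theorem 3.1 of Raj et al. [6]. It gives uniform error $\varepsilon$ for group-averaged Gaussian kernels, of which (1) is a rescaling, with $N/\varepsilon^2$ filters times a logarithm. The ambient dimension can be replaced by an intrinsic one for data on a manifold [7], but the space of signals modulo shifts still has dimension $N$. Mei, Misiakiewicz and Montanari [8] showed that invariance can save a factor polynomial in $N$ in the number of features. Their result concerns asymptotic test error under specific input distributions.

We show that *$L$ can be replaced by $N+\gamma C$ in (2), at the cost of an absolute constant, and the conclusion then holds for every pair of signals*. This reduces the dependence of the uniform bounds on $N$ from linear to logarithmic. The filters have full length, and we assume neither sparsity nor smoothness of the signals.

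Section 2 defines the features and states the upper and lower bounds. Section 3 applies them to several kinds of signals, and Section 4 concludes. The proofs are in the appendix.

## 2. METHODS

We work with a general group of transformations, since the proof is the same as for shifts.

**Notation:** The signal length is $N\ge2$ and the number of features is $M$. Vectors and tuples of vectors carry the Euclidean norm, and linear maps carry the operator norm. The letters $c,c_1,c_2$ denote positive absolute constants, which may change between occurrences. We let $G$ be a compact group of orthogonal $N\times N$ matrices, with Haar probability measure $ds$. The *cyclic case* is the group of the $N$ circular shifts.

### 2.1. Random Convolutional Features

**Definition.** Draw independent filters $w_1,\dots,w_M\sim\mathcal N(0,\gamma I_N)$ and independent phases $u_1,\dots,u_M$, uniform on $[0,2\pi]$. Set

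$$\psi(f)_i=\sqrt{\frac2M}\;e^{\gamma\|f\|^2/2}\int_G\cos\big(\langle w_i,sf\rangle+u_i\big)\,ds,\qquad \mathcal K(f,g)=\int_G e^{\gamma\langle f,sg\rangle}ds .$$

In the cyclic case $\mathcal K$ is (1), and $\psi$ is the map of [1] with the filters written in reverse order.

The group enters our bound only through

$$\kappa=\max\Big\{1,\ \max_V\frac{\dim\operatorname{Hom}_G(V,\mathbb R^N)}{\dim V}\Big\}.$$

Here $V$ ranges over the real irreducible representations of $G$, and $\operatorname{Hom}_G$ is the real vector space of equivariant linear maps. **In the cyclic case $\kappa=1$** (see Section 3).

### 2.2. Theoretical Results

**Theorem 1.** Let $0<\eta<1$. With probability at least $1-\eta$, all $f,g\in\mathbb R^N$ satisfy

$$\big|\langle\psi(f),\psi(g)\rangle-\mathcal K(f,g)\big|\le c\,e^{\frac\gamma2(\|f\|^2+\|g\|^2)}\sqrt{\frac{\kappa\log\big(N+\gamma\|f\|^2+\gamma\|g\|^2\big)+\log(1/\eta)}{M}} .$$

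In particular, in the cyclic case, if

$$M\ge\frac{c\,e^{2\gamma C}}{\varepsilon^2}\log\frac{N+\gamma C}{\eta}, \tag{3}$$

then with probability at least $1-\eta$ the error is below $\varepsilon$ for all $f,g$ with $\|f\|^2,\|g\|^2\le C$.

*Proof. (see appendix)*

The next result shows that this rate is exact. Define the normalized uniform error

$$\Delta(C)=\sup_{\|f\|^2,\|g\|^2\le C}e^{-\frac\gamma2(\|f\|^2+\|g\|^2)}\big|\langle\psi(f),\psi(g)\rangle-\mathcal K(f,g)\big| .$$

**Theorem 2.** Let $\gamma C\ge1$. In the cyclic case, for all $N$ and $M$,

$$c_1\min\Big\{1,\sqrt{\tfrac{\log(N+\gamma C)}M}\Big\}\le\mathbb E\,\Delta(C)\le c_2\min\Big\{1,\sqrt{\tfrac{\log(N+\gamma C)}M}\Big\}.$$

If $G$ is any group that permutes the coordinates with $q$ orbits, then $\mathbb E\,\Delta(C)\ge c_1\min\{1,\sqrt{q\log(1+\gamma C)/M}\}$.

*Proof. (see appendix)*

A rank bound of Alon [9] gives a limit on every other construction as well.

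**Theorem 3.** In the cyclic case, let $\gamma C\ge1$ and suppose that $\alpha=\varepsilon e^{-\gamma C}$ lies in $[N^{-1/2},1/50]$. If any map $\phi$ into $\mathbb R^M$ satisfies $|\langle\phi(f),\phi(g)\rangle-\mathcal K(f,g)|\le\varepsilon$ whenever $\|f\|^2,\|g\|^2\le C$, then

$$M\ge \frac{c\,e^{2\gamma C}}{\varepsilon^2}\cdot\frac{\log N}{\log(1/\alpha)} .$$

*Proof. (see appendix)*

In this range, with $\eta$ fixed and $\gamma C$ polynomial in $N$, the count (3) is therefore optimal among all feature maps up to the factor $\log(1/\alpha)$.

For a kernel machine with decision function $\sum_l\beta_l\mathcal K(f_l,\cdot)$, Theorem 1 gives a linear model in $\mathbb R^M$ that is within $\varepsilon\sum_l|\beta_l|$ of it on every input. The support vectors and the input need only have energy at most $C$, and they may depend on the filters. Computing $\psi(f)$ by the FFT takes $O(MN\log N)$ operations. For fixed $\varepsilon$, $\eta$ and $\gamma C$, a uniform guarantee thus costs $O(N\log^2N)$ operations per signal, against order $N^2\log N$ or more with the earlier feature counts.

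The proof of Theorem 1 rests on the following observation. In the cyclic case, naming one Fourier component of the worst signal takes $O(\log(N+\gamma C))$ bits. The effect of that information on the features is weighted by the energy of the component. We reveal the components in decreasing order of energy, and at each step we couple the matching part of the filters to a fresh Gaussian. Adding only one unit of noise variance in total gives an inequality that bounds the supremum by a fixed fraction of itself plus a small term. This avoids any polynomial dependence on $\gamma C$.

Several ingredients come from earlier work. Bounding the effect of a data-dependent choice by its information content goes back to Russo and Zou [10], with chained and Wasserstein versions in [11, 12]. Stepwise coupling is the method of Marton [13] and Talagrand [14]. The role of the largest Fourier coefficient is familiar from work on random circulant matrices [15]. The final symmetrization and concentration steps follow [4].

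## 3. EXAMPLES

Suppose that $G$ permutes the coordinates with $q$ orbits. An equivariant map $V\to\mathbb R^N$ is determined by one coordinate functional from each orbit. Hence $\dim\operatorname{Hom}_G(V,\mathbb R^N)\le q\dim V$, with equality for the trivial representation, and so $\kappa=q$. Likewise, evaluation at one point gives $\kappa=1$ for any finite-dimensional invariant space of continuous functions on a homogeneous space of $G$.

**Table 1.** Number of features sufficient for $\Delta(C)\le\varepsilon$ with probability $0.99$, up to an absolute constant. Here $\ell=\log(N+\gamma C)$.

| Signals | Transformations | Features |
|---|---|---|
| Time signals | Circular shifts | $\ell/\varepsilon^2$ |
| Time signals with $q$ channels | A common circular shift | $q\ell/\varepsilon^2$ |
| Square images | Periodic translations, quarter turns, reflections | $\ell/\varepsilon^2$ |
| Band-limited signals on a circle or sphere | All rotations | $\ell/\varepsilon^2$ |
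| Vectors | None | $N\ell/\varepsilon^2$ |

The first row also covers linear cross-correlation, by padding with zeros. The last row agrees with the bound of [4] for the Gaussian kernel. The bound of [6] is at least $N/\varepsilon^2$ in every row. That result also allows sampled and non-uniform averages over the group, whereas ours uses the exact Haar average, as [1] does.

## 4. CONCLUSIONS

Approximating the cross-correlation kernel on all signals of bounded energy takes about as many random convolutional features as (2) prescribes for $N+\gamma C$ signals. For these features, the rate of the normalized error is sharp. We have not optimized the constants. Two logarithmic gaps remain: the factor $\log(1/\alpha)$ for arbitrary feature maps, and a factor of at most $\log N$ in the feature count for general permutation groups.

## 5. APPENDIX

Replacing $f$ by $\sqrt\gamma f$ and $w_i$ by $w_i/\sqrt\gamma$, we assume $\gamma=1$. Write

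$$Z_f(w)=\int_G e^{\mathrm i\langle w,sf\rangle}ds,\qquad \varphi_f(w,u)=\operatorname{Re}\big(e^{\mathrm iu}Z_f(w)\big)\in[-1,1],$$

and $k(f,g)=e^{-(\|f\|^2+\|g\|^2)/2}\mathcal K(f,g)$. Averaging over $u$ and then over $w$ gives the unbiasedness identity of [1]:

$$\mathbb E\,[2\varphi_f\varphi_g]=\mathbb E\,[Z_f\overline{Z_g}]=\iint e^{-\|sf-s'g\|^2/2}\,ds\,ds'=k(f,g). \tag{4}$$

Thus $\Delta(C)$ is the supremum of $\big|\frac2M\sum_i\varphi_f(w_i,u_i)\varphi_g(w_i,u_i)-k(f,g)\big|$.

Fix $R\ge1$, and put $\mathbb B=\{f:\|f\|\le R\}$ and $\ell=\log(N+R^2)$. We use the standard fact that the unit sphere of a $d$-dimensional normed space has a $\delta$-net with at most $(1+2/\delta)^d$ points.

### 5.1. Describing a signal one component at a time

A *component* is a pair $(E,x)$, where $E\subseteq\mathbb R^N$ is an irreducible invariant subspace and $x\in E$. A *list* is a sequence of components $\theta=((E_n,f_n))_{n\le p}$ with two properties: $\mathbb R^N$ is the orthogonal sum of the $E_n$, and the numbers

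$$\lambda_n=\|f_n\|^2/d_n,\qquad d_n=\dim E_n,$$

are nonincreasing. We write $f_\theta=\sum_nf_n$, and $P_n$ for the orthogonal projection onto $E_n$. In the cyclic case, a list is a real Fourier decomposition sorted by energy per dimension.

**Lemma 1.** There are a finite set $\Theta$ of lists and a number $B\ge1$, with $\log B\le c\kappa\ell$, such that:

(a) Every $f_\theta$ with $\theta\in\Theta$ lies in $\mathbb B$, and every point of $\mathbb B$ is within $1/N$ of one of them.

(b) For every $\theta\in\Theta$ and $v\in\mathbb R^N$,
$$\int_G\langle v,sf_\theta\rangle^2ds\le2\sum_n(\lambda_n+1/N)\|P_nv\|^2 .$$

(c) The energy $\|f_\theta\|^2$ takes at most $B$ values on $\Theta$. Among the lists in $\Theta$ with a given initial segment, possibly empty, the next component takes at most $B^d$ values of dimension $d$.

*Proof.* Let $\delta=1/(4N^2R)$.

*Nets.* Let $V$ be irreducible of dimension $d$, with an invariant inner product, and let $U\subseteq\mathbb R^N$ be invariant. If $A\in\operatorname{Hom}_G(V,U)$, then $A^\top A$ is symmetric and equivariant, hence scalar. So the subspaces of $U$ isomorphic to $V$ are the ranges of the norm-one elements $A$, and their projections are $AA^\top$. For two such elements, $\|AA^\top-A'A'^\top\|\le2\|A-A'\|$.

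At most $N$ isomorphism types occur in $\mathbb R^N$. The $d$-dimensional irreducible subspaces of $U$ therefore have a $\delta$-net, in the distance between projections, of size at most $N(5/\delta)^{\kappa d}$. Fix such a net for every $U$ and $d$. Also fix a $\delta$-net of size at most $(3/\delta)^d$ in the unit sphere of every $d$-dimensional irreducible subspace.

*Decomposition.* Let $f\in\mathbb B$. The matrix $\Sigma_f=\int(sf)(sf)^\top ds$ is positive semidefinite and commutes with $G$. Split its eigenspaces into orthogonal irreducible subspaces $E_n$, in decreasing order of eigenvalue, so that $\Sigma_f=\sum_n\lambda_nP_n$. Taking the trace on $E_n$ gives $d_n\lambda_n=\|P_nf\|^2$.

*Rounding the subspaces.* We use a standard rotation between nearby subspaces. Let $P,P'$ project onto invariant subspaces of $U$, with $\|P-P'\|\le\delta$, and put $J=P'P+(I-P')(I-P)$. Then $JP=P'J$ and $J-I=(2P'-I)(P-P')$. Hence $\|J-I\|\le\delta$, and $J^\top J$ commutes with $P$. The orthogonal map $J(J^\top J)^{-1/2}$ commutes with $G$, is the identity on $U^\perp$, carries the range of $P$ to that of $P'$, and is within $2\delta$ of $I$.

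For $n=1,\dots,p$ in turn, let $U=(\hat E_1\oplus\dots\oplus\hat E_{n-1})^\perp$. Choose $\hat E_n$ in the net for $U$ within $\delta$ of the current $n$-th subspace. Apply the rotation above to the signal and to all the subspaces. The final signal $f'$ satisfies

$$\|f'-f\|\le2\delta NR=\frac1{2N},\qquad \Sigma_{f'}=\sum_n\lambda_n\hat P_n,\qquad f'=\sum_n\sqrt{d_n\lambda_n}\,x_n,$$

with unit vectors $x_n\in\hat E_n$.

*Rounding the coefficients.* Round $\lambda_n$ down to a multiple $\hat\lambda_n$ of $\delta^2$, which preserves the order. Round $x_n$ to a point $\hat x_n$ of the fixed net. Let $\Theta$ consist of all the lists $\theta=((\hat E_n,(d_n\hat\lambda_n)^{1/2}\hat x_n))_n$ obtained in this way.

We have $\|f_\theta\|\le R$ and $\|f_\theta-f'\|\le\delta\sqrt N+\delta R\le1/(2N)$, which proves (a). Next,

$$\int\langle v,sf_\theta\rangle^2ds\le2\langle v,\Sigma_{f'}v\rangle+\frac{2\|v\|^2}{4N^2}\le2\sum_n\Big(\hat\lambda_n+\delta^2+\frac1{4N^2}\Big)\|\hat P_nv\|^2,$$

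which proves (b). The energy $\|f_\theta\|^2$ and each $\hat\lambda_n$ are multiples of $\delta^2$ in $[0,R^2]$. So (c) holds with $B=N(5/\delta)^{\kappa+1}(1+R^2/\delta^2)$, and $\Theta$ is finite. □

### 5.2. A coupling

Let $\nu$ denote the standard Gaussian measure on any Euclidean space, and let $\mathrm{KL}$ denote relative entropy. Talagrand's inequality [14] states that every law $\mu$ has a coupling $(V,V')$ with $\nu$ such that $\mathbb E\|V-V'\|^2\le2\,\mathrm{KL}(\mu\|\nu)$. We need the following consequence.

**Lemma 2.** Let $A$ be symmetric with eigenvalues in $[0,1)$. Let $V\sim\mu$, and let $\xi\sim\nu$ be independent of $V$. Then $V$ can be coupled with a vector $V'$ that has the law of $AV+(I-A^2)^{1/2}\xi$, so that

$$\mathbb E\,\|(I-A)^{-1/2}(V-V')\|^2\le2\,\mathrm{KL}(\mu\|\nu).$$

*Proof.* Put $X=A^{1/2}V+(I-A)^{1/2}\xi$, and let $\mu_X$ be the law of $V$ given $X$. If $V$ had law $\nu$, this conditional law would be $\nu_X=\mathcal N(A^{1/2}X,I-A)$. The joint laws of $(V,X)$ in the two cases have relative entropy $\mathrm{KL}(\mu\|\nu)$. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(\mu_X\|\nu_X)\le\mathrm{KL}(\mu\|\nu)$.

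Given $X$, couple $V\sim\mu_X$ with $V'\sim\nu_X$ by Talagrand's inequality, after an affine change of variables. This gives the stated bound. The law of $V'$ is that of $AV$ plus an independent centered Gaussian with covariance $A(I-A)+(I-A)=I-A^2$. □

Here and below, optimal couplings are chosen measurably in the conditioning variables [16, Corollary 5.22].

### 5.3. The main estimate

Let $W=(w_1,\dots,w_M)$. For complex numbers $\zeta_i$ of modulus one, put $F_f(W)=\operatorname{Re}\sum_i\zeta_iZ_f(w_i)$.

**Lemma 3.** For fixed $\zeta_1,\dots,\zeta_M$,

$$\mathbb E\max_{\theta\in\Theta}F_{f_\theta}(W)\le e^{-1/2}\,\mathbb E\sup_{f\in\mathbb B}F_f(W)+\Big|\sum_i\zeta_i\Big|+c\sqrt{M\kappa\ell}.$$

*Proof.* Let $\theta=\theta(W)=((E_n,f_n))_{n\le p}$ be the maximizer, with ties broken in a fixed order, and write $f=f_\theta$.

*Step 1: stages.* If $\|f\|\le1$, set $t=1$. Otherwise let $t\in(0,\lambda_1)$ be the unique solution of $\sum_nd_n\min(\lambda_n,t)=1$. In both cases $0<t\le1$ and

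$$T:=\sum_nd_n\min(\lambda_n,t)=\min(\|f\|^2,1).$$

Let $m$ be the number of indices with $\lambda_n>t$. Note that $m=0$ exactly when $\|f\|\le1$. We reveal $\theta$ in stages $j=0,\dots,N$. Each stage has a label $L_j$, an invariant subspace $U_j$ and a weight $a_j$.

- At stage $0$, the label consists of $\|f\|^2$ and the first $m$ components. We set $U_0=E_1\oplus\dots\oplus E_m$ and $a_0=t+1/N$.
- For $1\le j\le p-m$, the label is component $m+j$. We set $U_j=E_{m+j}$ and $a_j=\lambda_{m+j}+1/N$.
- Any remaining stage has a dummy label, with $U_j=\{0\}$ and $a_j=0$.

The label $L_0$ determines the remaining energy $\tau=\sum_{n>m}\|f_n\|^2$. It also determines $t$, because $t\dim U_0+\tau=1$ when $m\ge1$. Thus each $L_j$ determines $U_j$, $a_j$, the dimension $D_j=\dim U_j$, and the projection $f^{(j)}$ of $f$ onto $U_j$. Moreover,

$$2\ge a_0\ge a_1\ge\dots\ge a_N\ge0,\qquad\sum_ja_jD_j=T+1\le2,\qquad\sum_ja_j\le4. \tag{5}$$

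Given the earlier labels, $L_j$ has at most $(2B)^{d+1}$ possible values with $D_j=d$. This follows from Lemma 1(c). For $j=0$ we also use that $d$ can be written as an ordered sum of positive integers in at most $2^d$ ways.

*Step 2: weighted entropy.* Let $V_j\in U_j^M$ be the tuple of projections of the filters onto $U_j$. Define

$$\mathcal G_j=\sigma(L_0,V_0,\dots,L_{j-1},V_{j-1},L_j).$$

Let $\mu_j$ be the law of $V_j$ given $\mathcal G_j$, and put $H=\log(2B)+2\log(N+1)$. We claim that

$$\mathbb E\sum_ja_j\,\mathrm{KL}(\mu_j\|\nu)\le6H+2. \tag{6}$$

Fix a possible label sequence $l_0,\dots,l_j$. It specifies mutually orthogonal deterministic subspaces, and the projections of $W$ onto these are independent standard Gaussians. Hence, for every Borel set $\mathcal A$,

$$\mathbb P\big(L_0=l_0,\dots,L_j=l_j,\ (V_0,\dots,V_j)\in \mathcal A\big)\le\nu(\mathcal A).$$

So $(L_0,V_0,\dots,L_j,V_j)$ has density at most $1$ with respect to counting measure on the labels and Gaussian measure on the vectors. This density factors as $\prod_{h\le j}\pi_hr_h$. Here $\pi_h$ is the conditional probability of the observed $L_h$ given the earlier labels and vectors, and $r_h=(d\mu_h/d\nu)(V_h)$. Therefore, almost surely,

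$$\sum_{h\le j}\log r_h\le\sum_{h\le j}\log(1/\pi_h)\qquad\text{for all }j. \tag{7}$$

All the terms are integrable. Indeed, the labels take finitely many values, the negative part of $\log r_h$ has mean at most $1/e$, and (7) then controls the positive parts.

Multiply (7) by $a_j-a_{j+1}\ge0$, where $a_{N+1}=0$, and sum over $j$. Since $a_j$ is $\mathcal G_j$-measurable, we obtain

$$\mathbb E\sum_ja_j\,\mathrm{KL}(\mu_j\|\nu)=\mathbb E\sum_ja_j\log r_j\le\mathbb E\sum_ja_j\log(1/\pi_j).$$

Put $b_j=H(D_j+1)$. From $\log x\le x$ we get $\log(1/\pi_j)\le b_j+e^{-b_j}/\pi_j$. Conditioning on the past and summing over the possible labels gives

$$\mathbb E\,\frac{e^{-b_j}}{\pi_j}\le\sum_{d=0}^N(2B)^{d+1}e^{-H(d+1)}\le\frac1{N+1}.$$

By (5), $\sum_ja_jb_j\le6H$ and $a_j\le2$. This proves (6).

*Step 3: coupled filters.* For $n\le m$ let $\rho_n=\sqrt{1-t/\lambda_n}$. Apply Lemma 2 to each $\mu_j$. At stage $0$, take $A$ to be multiplication by $\rho_n$ on $E_n^M$. At later stages take $A=0$. Draw $V_j'$ from the resulting coupling, given $\mathcal G_j$ and $V_j$, using a fresh random seed independent of $W$. Put $W'=\sum_jV_j'$.

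For $n\le m$ we have $\lambda_n(1-\rho_n)\le\lambda_n(1-\rho_n^2)=t$, and so $\lambda_n+1/N\le a_0/(1-\rho_n)$. Lemma 2 and (6) give

$$\mathbb E\sum_i\sum_n(\lambda_n+1/N)\|P_n(w_i-w_i')\|^2\le2(6H+2).$$

Also $|Z_f(w)-Z_f(w')|^2\le\int\langle w-w',sf\rangle^2ds$. By Cauchy–Schwarz and Lemma 1(b),

$$\mathbb E\,|F_f(W)-F_f(W')|\le2\sqrt{M(6H+2)}\le c\sqrt{M\kappa\ell}. \tag{8}$$

*Step 4: the value at the coupled filters.* The signal $f$ need not be independent of $W'$, so we compute $\mathbb E F_f(W')$ with a martingale. Let $\mathcal G_j'$ be generated by $\mathcal G_j$ and the seeds of the stages before $j$. The seeds are independent of $W$, so $V_j$ still has law $\mu_j$ given $\mathcal G_j'$. Hence, for $j\ge1$, the tuple $V_j'$ is standard Gaussian on $U_j^M$ given $\mathcal G_j'$.

Fix $i$ and $s\in G$, and write $v_j'$ for the $i$-th vector of $V_j'$. For $j\ge1$ put

$$Y_j=\exp\big(\mathrm i\langle v_j',sf^{(j)}\rangle+\tfrac12\|f^{(j)}\|^2\big).$$

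The vector $sf^{(j)}$ lies in $U_j$ and is $\mathcal G_j'$-measurable, so $\mathbb E[Y_j\mid\mathcal G_j']=1$. The $Y_j$ are bounded, and

$$e^{\mathrm i\langle w_i',sf\rangle}=e^{-\tau/2}\,e^{\mathrm i\langle v_0',sf^{(0)}\rangle}\,Y_1\cdots Y_N .$$

Every factor preceding $Y_j$ is $\mathcal G_j'$-measurable. This includes $e^{-\tau/2}$, because $L_0$ determines $\tau$. We may therefore remove $Y_N,\dots,Y_1$ in turn when taking expectations.

Let $f^\flat=\sum_{n\le m}\rho_nf_n\in\mathbb B$. Given $L_0$, the law of $V_0'$ is that of $AV_0+(I-A^2)^{1/2}\xi$. Since $\tau+\sum_{n\le m}(1-\rho_n^2)\|f_n\|^2=\tau+tD_0=T$, integrating out $\xi$ gives

$$\mathbb E\,e^{\mathrm i\langle w_i',sf\rangle}=\mathbb E\big[e^{-T/2}e^{\mathrm i\langle w_i,sf^\flat\rangle}\big].$$

Average over $s$, multiply by $\zeta_i$, sum over $i$ and take real parts. The result is

$$\mathbb E\,F_f(W')=\mathbb E\big[e^{-T/2}F_{f^\flat}(W)\big]. \tag{9}$$

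If $\|f\|>1$, then $T=1$. Otherwise $f^\flat=0$, $F_0=\operatorname{Re}\sum_i\zeta_i$ and $0\le T\le1$. In both cases,

$$e^{-T/2}F_{f^\flat}(W)\le e^{-1/2}\sup_{g\in\mathbb B}F_g(W)+\Big|\sum_i\zeta_i\Big| .$$

Together with (8) and (9), this proves the lemma. □

### 5.4. Proofs of the theorems

*Proof of Theorem 1.* Let $\sigma_i$ be independent uniform signs, and take $\zeta_i=\sigma_ie^{\mathrm iu_i}$. Then $F_f=\sum_i\sigma_i\varphi_f(w_i,u_i)$. Let $S=\mathbb E\sup_{f\in\mathbb B}F_f\le M$, where the expectation is now over all the variables.

Given the filters and phases, $F_f$ has subgaussian increments for the metric $\|W\|\,\|f-g\|$. Dudley's entropy bound for increments [17, Corollary 2.2.8] and $\mathbb E\|W\|\le\sqrt{MN}$ give

$$\mathbb E\sup_{f,g\in\mathbb B,\ \|f-g\|\le1/N}|F_f-F_g|\le c\sqrt{MN}\int_0^{1/N}\sqrt{N\log(3R/r)}\,dr\le c\sqrt{M\ell}.$$

Combine this with Lemma 1(a), Lemma 3 and $\mathbb E|\sum_i\zeta_i|\le\sqrt M$. We get $S\le e^{-1/2}S+c\sqrt{M\kappa\ell}$, and hence $S\le c\sqrt{M\kappa\ell}$. Since $\sup|F_f|\le\sup F_f+\sup(-F_f)+|F_0|$, symmetry of the signs gives

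$$\mathbb E\sup_{f\in\mathbb B}|F_f|\le c\sqrt{M\kappa\ell}.$$

Write $\varphi_f\varphi_g=\big(\frac{\varphi_f+\varphi_g}2\big)^2-\big(\frac{\varphi_f-\varphi_g}2\big)^2$. The function $x^2$ is $2$-Lipschitz on $[-1,1]$ and vanishes at $0$. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] yield

$$\mathbb E\,\Delta(R^2)\le\frac4M\,\mathbb E\sup_{f,g\in\mathbb B}\Big|\sum_i\sigma_i(\varphi_f\varphi_g)(w_i,u_i)\Big|\le\frac{32}M\,\mathbb E\sup_{f\in\mathbb B}|F_f|\le c\sqrt{\frac{\kappa\ell}M}. \tag{10}$$

Changing one pair $(w_i,u_i)$ changes $\Delta$ by at most $4/M$. By McDiarmid's inequality, $\mathbb P(\Delta>\mathbb E\Delta+x)\le e^{-Mx^2/8}$. A union bound shows that, with probability at least $1-\eta$, every integer $j\ge0$ satisfies

$$\Delta(2^j)\le c\sqrt{\frac{\kappa\log(N+2^j)}M}+\sqrt{\frac{8\log(2^{j+1}/\eta)}M}.$$

Given $f$ and $g$, take the least $j\ge0$ with $2^j\ge\max(\|f\|^2,\|g\|^2)$. Then $2^j\le2(N+\|f\|^2+\|g\|^2)$, and the theorem follows. □

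*Proof of Theorem 2.* The upper bound follows from (10) and $\Delta\le3$.

For the lower bounds, suppose that $\mathcal S$ is a set of $n\ge2$ signals of energy at most $C$ such that

$$\mathbb E|Z_f-Z_g|^2=k(f,f)+k(g,g)-2k(f,g)\ge\frac1{2e}\qquad\text{for distinct }f,g\in\mathcal S. \tag{11}$$

We first show that

$$\mathbb E\,\Delta(C)\ge c\min\{1,\sqrt{(\log n)/M}\}. \tag{12}$$

Let $h_f=2\varphi_0\varphi_f-k(0,f)$. These functions are centered and bounded by $3$, and $M\Delta(C)\ge\max_{f\in\mathcal S}|\sum_ih_f(w_i,u_i)|$. We have $2\varphi_0\varphi_f=\operatorname{Re}Z_f+\operatorname{Re}(e^{2\mathrm iu}Z_f)$. Taking the variance over $u$ alone shows that, for distinct $f,g\in\mathcal S$,

$$\mathbb E(h_f-h_g)^2\ge\tfrac12\mathbb E|Z_f-Z_g|^2\ge\tfrac1{11}.$$

By Hoeffding's inequality, $\sum_i(h_f-h_g)^2(w_i,u_i)\ge M/22$ except with probability $e^{-c_0M}$, for an absolute constant $c_0>0$. Keep $n'=\min(n,\lfloor e^{c_0M/2}\rfloor)$ of the signals. With probability at least $1/2$, this separation holds for all their pairs.

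We use Sudakov minoration for Bernoulli processes [19, Section 6.4]. It states that if $n'$ vectors $x\in\mathbb R^M$ have mutual distances at least $a$ and entries bounded by $b$, then $\mathbb E\max_x\sum_i\sigma_ix_i\ge c\min(a\sqrt{\log n'},a^2/b)$. Since the $h_f$ are centered, [18, Lemma 6.3] gives

$$2M\,\mathbb E\,\Delta(C)\ge\mathbb E\max_{f\in\mathcal S}\Big|\sum_i\sigma_ih_f(w_i,u_i)\Big|\ge c\min\big(\sqrt{M\log n'},M\big).$$

This proves (12) when $n'\ge2$. If $n'=1$, then $M$ is bounded by an absolute constant. For distinct $f,g\in\mathcal S$, Jensen's inequality then gives $2M\,\mathbb E\Delta(C)\ge\mathbb E|h_f-h_g|\ge1/66$, so (12) holds again.

It remains to find large sets $\mathcal S$. If $G$ permutes the coordinates with $q$ orbits, the invariant signals form a $q$-dimensional space on which $k(f,g)=e^{-\|f-g\|^2/2}$. Its ball of radius $\sqrt C$ contains at least $(2\sqrt C)^q$ points at mutual distance at least $1/2$. They satisfy (11), because $2-2e^{-1/8}>1/(2e)$. This proves the last assertion of the theorem.

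In the cyclic case, for $0\le r\le\lfloor N/2\rfloor$, let $y_r$ be the unit vector proportional to $(\cos(2\pi rj/N))_j$. The cross-correlation of $y_r$ and $y_{r'}$ vanishes when $r\ne r'$. When $r=r'$ it equals $\cos(2\pi rj/N)$ at shift $j$. Every power of this cosine has nonnegative average over $j$, and its square has average at least $1/2$. Hence

$$\mathcal K(y_r,y_{r'})=1\quad(r\ne r'),\qquad\mathcal K(y_r,y_r)\ge5/4. \tag{13}$$

These signals also satisfy (11). Taking the larger of the two families gives $n\ge\max(\lfloor N/2\rfloor+1,2\sqrt C)$. Then $n^3\ge N+C$, and (12) completes the proof. □

*Proof of Theorem 3.* We use the following bound of Alon [9, Theorem 9.3]. Suppose a real $n\times n$ matrix has unit diagonal and off-diagonal entries at most $\beta$ in absolute value, where $n^{-1/2}\le\beta<1/2$. Then its rank is at least $c\log n/(\beta^2\log(1/\beta))$.

Let $n=\lfloor N/2\rfloor$ and $f_r=\sqrt{C-1}\,y_0+y_r$ for $1\le r\le n$. These signals have energy $C$, and $\mathcal K(f_r,f_{r'})=e^{C-1}\mathcal K(y_r,y_{r'})$. The matrix with entries $e^{1-C}\langle\phi(f_r),\phi(f_{r'})\rangle-1$ has rank at most $M+1$. By (13), its diagonal entries are at least $1/4-e\alpha$, and its other entries are at most $e\alpha$ in absolute value.

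Divide each row by its diagonal entry. Since $\alpha\le1/50$, the off-diagonal entries are now at most $\beta=14\alpha$ in absolute value, and $n^{-1/2}\le\beta<1/2$. Alon's bound gives $2M\ge M+1\ge c\log N/(\alpha^2\log(1/\alpha))$. □
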